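# MINIMAX DRIFT ESTIMATION ON THE WHOLE LINE FOR A ONE-DIMENSIONAL DIFFUSION UNDER A POLYNOMIAL DRIFT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional diffusion is observed continuously on $[0,t]$. Its drift $b$ is bounded, is $\alpha$-Hölder, and satisfies $xb(x)\le-\gamma$ for large $|x|$. For every real $\gamma$ we determine, up to constants, the minimax risk for estimating $b$ on the whole line in the squared empirical norm. With unit diffusion coefficient and $\beta=2\gamma$, the classical rate $t^{-2\alpha/(2\alpha+1)}$ holds if and only if $\beta>2\alpha+1$. For $1<\beta<2\alpha+1$ the rate is $t^{-\alpha(\beta+1)/(\alpha\beta+2\alpha+1)}$. For all $\beta<1$, a range which includes null recurrent and transient processes, it is $t^{-2\alpha/(3\alpha+1)}$. One penalized least squares estimator attains all these rates without knowing $\alpha$ or $\gamma$. We also find the rates in the $L^2$-norm of the invariant measure. There a further transition occurs at $\beta=\alpha$, and a stationary start can be strictly worse than a fixed one.

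**Mathematics Subject Classification.** 60J55, 60J60, 62C20, 62G05, 62M05.

*Keywords and phrases.* Diffusion process, minimax rate, adaptive estimation, polynomial ergodicity, local time.

## 1. Introduction

Consider the diffusion

$$dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad X_0=0,$$

observed for $0\le s\le t$, where $0<\sigma_0\le\sigma\le\sigma_1$ and

$$xb(x)\le-\gamma\quad\text{for }|x|\ge M_0. \tag{1.1}$$

Löcherbach, Loukianova and Loukianov [10] estimate $b$ on a fixed interval $K\subset[-M_0,M_0]$ by penalized least squares. They measure the error in the empirical norm

$$\|g\|_t^2=\frac1t\int_0^tg^2(X_s)\,ds,$$

and obtain the rate $t^{-2\alpha/(2\alpha+1)}$ for smoothness $\alpha$ when $2\gamma>31\sigma_1^2$. In their result (1.1) concerns only a part of the drift that is not estimated, and $\gamma$ does not enter the rate. The empirical norm, however, makes sense without $K$. We ask how well the *whole* drift can be estimated under (1.1), and how the answer depends on $\gamma$.

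Condition (1.1) is the standard criterion for polynomial ergodicity, see Veretennikov [14]. The earlier results on drift estimation over the whole line that are closest to ours assume much more. Dalalyan [6] obtains the classical rate with its sharp constant when the invariant density has exponential tails and the loss is weighted by the square of that density. Comte and Genon-Catalot [4] extend the least squares method of Comte *et al.* [5] to non-compact sets under geometric mixing. For general recurrent diffusions, Loukianova and Loukianov [11] estimate the drift at a fixed point.

For independent data the influence of tails is better understood. Kohler *et al.* [8] give a moment condition on an unbounded design under which regression keeps its classical rate. Juditsky and Lambert-Lacroix [7] treat density estimation on $\mathbb R$, where the rate results from the interplay of a Hölder bound and an $L^1$ bound. Lewis *et al.* [9] and Yu and Yu [15] find tail-dependent rates for score estimation. To our knowledge, the minimax rates on the line under (1.1) have not been determined.

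Our answer has three parts. Firstly, we find the minimax rate in the empirical norm for every $\gamma\in\mathbb R$, including the logarithmic factors at the two critical values. Secondly, we find it in the norm of the invariant measure, from a fixed start and from a stationary start. Thirdly, we solve the same problems under an integrated form of (1.1), which gives the same bound on the tail of the invariant density. For heavy tails the integrated condition leads to polynomially slower rates, so the tail alone does not determine the answer.

The reason is that the drift is both the signal and the source of the design. Under (1.1), the drift can depart from $-\gamma/x$ only by pointing further inwards, and each such departure reduces the time spent beyond it. On each dyadic range of distances, the part of the drift that the process sees therefore has bounded $L^1$-norm. Far from the origin this makes the signal sparse, although no sparsity was assumed.

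Section 2 contains the assumptions, the estimator and the three theorems. Section 3 gives estimates on local time, an oracle inequality and an approximation lemma. The theorems are proved in Section 4, and the approximation lemma in the Appendix.

## 2. Framework, assumptions and main results

### 2.1. Assumptions on the diffusion

Write $\langle x\rangle=1+|x|$. Fix $\alpha>0$ and put $k=\lceil\alpha\rceil-1$. The following assumption is in force throughout.

**Assumption 2.1.**

1. *The function $\sigma$ is continuous and $0<\sigma_0\le\sigma\le\sigma_1$.*
2. *The function $b$ is $k$ times differentiable, $|b|\le H$, and $|b^{(k)}(x)-b^{(k)}(y)|\le H|x-y|^{\alpha-k}$ for all $x,y$.*

The equation then has a non-exploding weak solution, unique in law. We write $\mathbb P_x$ for its law from $x$, and $\mathbb P=\mathbb P_0$. Put

$$q(x)=\exp\Big(\int_0^x\frac{2b}{\sigma^2}\Big),\qquad S(x)=\int_0^x\frac{dy}{q(y)},\qquad M=\int_{\mathbb R}\frac q{\sigma^2}.$$

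The process is recurrent when $S(\pm\infty)=\pm\infty$. If also $M<\infty$, its invariant probability is $\mu(dx)=q(x)\,dx/(M\sigma^2(x))$, and we write $\|g\|_\mu^2=\int g^2d\mu$.

**Assumption 2.2** (pointwise condition). *Inequality (1.1) holds, with $\gamma\in\mathbb R$ and $M_0\ge1$.*

Under this assumption we set

$$\beta=2\gamma/\sigma_1^2\ \text{ if }\gamma\ge0,\qquad\beta=2\gamma/\sigma_0^2\ \text{ if }\gamma<0.$$

Then $2xb(x)/\sigma^2(x)\le-\beta$ for $|x|\ge M_0$. Integration gives the following weaker property, with $A$ depending only on $\beta,M_0,H,\sigma_0$.

**Assumption 2.3** (integrated condition). *There are $\beta\in\mathbb R$ and $A\ge1$ such that, whenever $x$ lies between $0$ and $y$,*

$$q(y)\le A\big(\langle x\rangle/\langle y\rangle\big)^\beta q(x).$$

For fixed values of the constants, let $\mathcal P$ be the class of pairs $(b,\sigma)$ satisfying Assumptions 2.1 and 2.2. Let $\mathcal I$ be the class satisfying Assumptions 2.1 and 2.3. The letters $c,C$ denote positive constants which depend only on the constants of the class and on the degree $r$ chosen below. The sign $\asymp$ means equality up to such constants.

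In both classes $q(x)\le A\langle x\rangle^{-\beta}$, and

$$|S(x)|\le A|x|/q(x)\qquad\text{if }\beta\ge0. \tag{2.1}$$

If $\beta>1$, the process is positive recurrent and $M\asymp1$. The classes contain null recurrent processes when $\beta\le1$ and transient ones when $\beta<-1$, provided $H$ and $A$ are large enough.

### 2.2. Approximation spaces

Divide the line into the *shells*

$$K_m=\{x:2^m\le\langle x\rangle<2^{m+1}\},\qquad m\ge0.$$

Up to endpoints, which play no role, $K_m$ consists of $2^{m+1}$ unit intervals with integer ends. We call these *cells*.

Fix an integer $r\ge k$. Let $\mathcal S_{m,j}\subset L^2(K_m)$ be the space of piecewise polynomials of degree at most $r$ on the dyadic intervals of length $2^{-j}$. We use Alpert's orthonormal basis [1] of $L^2(K_m)$. Its level $\Psi_{m,0}$ consists of the Legendre polynomials of degree at most $r$ on the cells. For $j\ge1$, its level $\Psi_{m,j}$ spans $\mathcal S_{m,j}\ominus\mathcal S_{m,j-1}$ and consists of translates and dilates of $r+1$ fixed functions. We need three facts.

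- The cardinality $d_{m,j}$ of $\Psi_{m,j}$ is at most $C2^{m+j}$.
- Each $\psi\in\Psi_{m,j}$ is supported in one cell and satisfies $|\psi|\le C2^{j/2}$. At most $r+1$ of these functions are nonzero at a given point.
- For $j\ge1$, each $\psi\in\Psi_{m,j}$ is supported in an interval of length $2^{1-j}$ and is orthogonal to polynomials of degree at most $r$.

### 2.3. Construction of the estimator

We use the least squares contrast of [10],

$$\Gamma_t(f)=\|f\|_t^2-\frac2t\int_0^tf(X_s)\,dX_s.$$

The penalty is a description length, as in Barron and Cover [2]. The coefficients are coded level by level, in the spirit of Birgé and Massart [3].

A *candidate* is a finite set of pairs $(m,j)$, each equipped with an integer $u_{m,j}\ge0$ and a nonzero vector $z^{m,j}=(z_\psi)\in\mathbb Z^{\Psi_{m,j}}$. We denote it by the function it defines,

$$f=\sum_{(m,j)}2^{-u_{m,j}}\sum_{\psi\in\Psi_{m,j}}z_\psi\psi.$$

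Let $N(z)=\sum_\psi\lceil\log_2(1+|z_\psi|)\rceil$ be the total number of binary digits of $z$. Put

$$\Phi(N,d)=N\Big(3+\log\Big(1+\frac dN\Big)\Big),\qquad\Lambda(f)=\sum_{(m,j)}\Big[m+j+u_{m,j}+\Phi\big(N(z^{m,j}),d_{m,j}\big)\Big].$$

The empty candidate is $f=0$, with $\Lambda(0)=0$. The function $\Phi$ is increasing in both variables and homogeneous of degree one.

Exactly $2^i$ integers have $i$ digits. The number of $z\in\mathbb Z^d$ with $N(z)=N$ is therefore $2^N\binom{d+N-1}{N}\le(2e)^N(1+d/N)^N$. Hence

$$\sum_fe^{-\Lambda(f)}\le\exp\Big(\sum_{m,j,u\ge0}e^{-m-j-u}\sum_{N\ge1}(2e^{-2})^N\Big)\le5. \tag{2.2}$$

Our estimator is the candidate

$$\hat b=\arg\min_f\Big[\Gamma_t(f)+5\sigma_1^2\frac{\Lambda(f)}t\Big].$$

The criterion is a sum over shells, so we minimize it shell by shell and break ties by a fixed enumeration. The minimum is attained almost surely (Prop. 3.5), and $\hat b=0$ on unvisited shells.

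Let $L_t^x$ be the semimartingale local time of $X$. It is a function of the observed path and satisfies

$$\int_0^tg(X_s)\,ds=\int g(x)\frac{L_t^x}{\sigma^2(x)}\,dx,\qquad g\ge0. \tag{2.3}$$

For the norm $\|\cdot\|_\mu$ we use the truncated estimator

$$\tilde b(x)=\hat b(x)\,\mathbf 1_{\{L_t^x\ge\langle x\rangle\}}.$$

Both estimators require only the knowledge of $\sigma_1$ and the choice of $r$. We make no claim about the cost of computing them.

### 2.4. Main results

For $R\ge1$ put

$$w(R)=\begin{cases}R^{-\beta},&\beta>1,\\ 1/(R\log(eR)),&\beta=1,\\ 1/R,&\beta<1.\end{cases}$$

For $s,R\ge1$ this function satisfies

$$s^{-(\beta\vee2)}\le w(sR)/w(R)\le s^{-1}. \tag{2.4}$$

For $t\ge1$ let $\lambda_m=tw(2^m)$ and $h_m=\lambda_m^{1/(2\alpha+1)}$. These will be the largest possible order of the expected local time on $K_m$, and the corresponding inverse bandwidth. Define two radii $1\le R_{\mathcal P}\le R_{\mathcal I}$ by

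$$tw(R_{\mathcal P})=R_{\mathcal P}^{2+1/\alpha},\qquad tw(R_{\mathcal I})=R_{\mathcal I}.$$

For $\mathcal C\in\{\mathcal P,\mathcal I\}$ define the effective dimension

$$D_{\mathcal C}(t)=\sum_{m:\,2^m\le R_{\mathcal C}}2^mh_m.$$

If $\beta>2\alpha+1$, this sum has the order of its first term. If $\beta=2\alpha+1$, all its terms are equal. If $\beta<2\alpha+1$, it has the order of its last term. This gives the following orders as $t\to\infty$.

| | $D_{\mathcal P}(t)/t$ | $D_{\mathcal I}(t)/t$ |
|---|---|---|
| $\beta>2\alpha+1$ | $t^{-\frac{2\alpha}{2\alpha+1}}$ | $t^{-\frac{2\alpha}{2\alpha+1}}$ |
| $\beta=2\alpha+1$ | $t^{-\frac{2\alpha}{2\alpha+1}}\log t$ | $t^{-\frac{2\alpha}{2\alpha+1}}\log t$ |
| $1<\beta<2\alpha+1$ | $t^{-\frac{\alpha(\beta+1)}{\alpha\beta+2\alpha+1}}$ | $t^{-1+\frac{2\alpha+2}{(2\alpha+1)(\beta+1)}}$ |
| $\beta=1$ | $t^{-\frac{2\alpha}{3\alpha+1}}(\log t)^{-\frac{\alpha+1}{3\alpha+1}}$ | $t^{-\frac{\alpha}{2\alpha+1}}(\log t)^{-\frac{\alpha+1}{2\alpha+1}}$ |
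| $\beta<1$ | $t^{-\frac{2\alpha}{3\alpha+1}}$ | $t^{-\frac{\alpha}{2\alpha+1}}$ |

In all lower bounds we suppose that $t$ is large. We also suppose that $H$, and $A$ in the case of $\mathcal I$, exceed constants depending only on $\alpha,\beta,\sigma_1$. Some condition of this kind is needed for the classes to be nonempty. Infima are taken over all estimators $\check b$ based on $(X_s)_{s\le t}$.

**Theorem 2.4.** *Let $\mathcal C\in\{\mathcal P,\mathcal I\}$ and $\beta\in\mathbb R$. Then*

$$c\,\frac{D_{\mathcal C}(t)}t\le\inf_{\check b}\sup_{\mathcal C}\mathbb E\|\check b-b\|_t^2\le\sup_{\mathcal C}\mathbb E\|\hat b-b\|_t^2\le C\,\frac{D_{\mathcal C}(t)}t.$$

*The upper bound holds for all $t\ge1$.*

Thus the classical rate holds on the whole line exactly when $2\gamma>(2\alpha+1)\sigma_1^2$. As $\gamma$ decreases, the exponent on $\mathcal P$ deteriorates until positive recurrence is no longer guaranteed. It then stays equal to $2\alpha/(3\alpha+1)$, however negative $\gamma$ becomes.

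For the invariant measure we need $\beta>1$. Put

$$\Delta_{\mathcal P}(t)=\frac{D_{\mathcal P}(t)}t+t^{-\frac\beta{\beta+1}},\qquad\Delta_{\mathcal I}(t)=\frac{D_{\mathcal I}(t)}t+t^{-\frac{\beta-1}{\beta+1}}\asymp t^{-\frac{2\alpha}{2\alpha+1}}+t^{-\frac{\beta-1}{\beta+1}}.$$

**Theorem 2.5.** *Let $\mathcal C\in\{\mathcal P,\mathcal I\}$ and $\beta>1$. Then*

$$c\,\Delta_{\mathcal C}(t)\le\inf_{\check b}\sup_{\mathcal C}\mathbb E\|\check b-b\|_\mu^2\le\sup_{\mathcal C}\mathbb E\|\tilde b-b\|_\mu^2\le C\,\Delta_{\mathcal C}(t).$$

*The upper bound holds for all $t\ge1$.*

The comparison of the norms $\|\cdot\|_t$ and $\|\cdot\|_\mu$ is the central step in [10]. On the whole line they can have different minimax rates. The two rates agree on $\mathcal P$ if and only if $\beta\ge\alpha$, and on $\mathcal I$ if and only if $\beta\ge4\alpha+1$.

It is instructive to compare with regression on $t$ independent design points whose density is of order $\langle x\rangle^{-\beta}$. There most cells far beyond $t^{1/\beta}$ are empty, so the risk is at least of order $t^{-(\beta-1)/\beta}$. For $1<\beta<2\alpha+1$, the rate $\Delta_{\mathcal P}$ is polynomially faster than this bound.

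Our last result concerns a process with initial law $\mu$.

**Theorem 2.6.** *Let $\mathcal C\in\{\mathcal P,\mathcal I\}$ and $\beta>1$. Then*

$$\inf_{\check b}\sup_{\mathcal C}\mathbb E_\mu\|\check b-b\|_\mu^2\asymp\Delta_{\mathcal C}(t)+t^{-\frac{\beta-1}2}.$$

On $\mathcal P$ the additional term dominates when $\beta$ is close to $1$. For example, take Lipschitz drifts and Cauchy-type tails, that is, $\alpha=1$ and $\beta=2$. On $\mathcal P$ the rate from a fixed start is $t^{-3/5}$ in both norms, while the stationary rate in $\|\cdot\|_\mu$ is $t^{-1/2}$. On $\mathcal I$ the rates from a fixed start are $t^{-5/9}$ in $\|\cdot\|_t$ and $t^{-1/3}$ in $\|\cdot\|_\mu$.

## 3. Probabilistic tools and auxiliary results

### 3.1. Probabilistic tools

The process $Y=S(X)$ is a local martingale, and its local time at $S(x)$ is $L^x/q(x)$. We write $T_x$ for the hitting time of $x$ by $X$. Where the two half-lines are symmetric, we argue on the positive one.

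**Proposition 3.1.** *Suppose that Assumption 2.3 holds. Let $t\ge1$ and $\ell(x)=\mathbb EL_t^x$.*

1. *On each half-line, $\ell(x)/q(x)$ is nonincreasing in $|x|$.*
2. *For all $x$, $\ell(x)\le Ctw(\langle x\rangle)$.*
3. *The probability that $X$ visits $K_m$ by time $t$ is at most $C\lambda_m2^{-m}$.*

*Proof.* Let $T\le t$ be a stopping time up to which $X$ is bounded. For $x\ge0$, Tanaka's formula gives

$$\mathbb EL_T^x/q(x)=2\,\mathbb E(Y_T-S(x))^+. \tag{3.1}$$

The right side is nonincreasing in $x$. Letting $T\uparrow t$ proves the first claim.

Tanaka's formula for $X$ gives $\ell(x)\le\mathbb E|X_t|+Ht\le Ct$, which proves the second claim for $|x|\le1$. For $x\ge1$, we combine (2.3), the first claim and Assumption 2.3:

$$\sigma_1^2t\ge\int_0^x\ell(y)\,dy\ge\ell(x)\int_0^x\frac{q(y)}{q(x)}\,dy\ge\frac{\ell(x)}A\langle x\rangle^\beta\int_0^x\langle y\rangle^{-\beta}dy\ge\frac{c\,\ell(x)}{w(\langle x\rangle)}.$$

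The third claim is trivial for $m=0$. For $m\ge1$ let $x=2^m-1$. Apply (3.1) at the point $x/2$, with $T\uparrow t\wedge T_x$. By Fatou's lemma,

$$2\big(S(x)-S(x/2)\big)\,\mathbb P(T_x\le t)\le\ell(x/2)/q(x/2).$$

Since $q\le Cq(x/2)$ on $[x/2,x]$, we have $S(x)-S(x/2)\ge cx/q(x/2)$. The second claim and (2.4) now give the result. □

The next lemma expresses what the pointwise condition adds to the integrated one. For $x\in K_m$ let $x_m=\operatorname{sgn}(x)(2^m-1)$ be the inner end of the shell on the side of $x$.

**Lemma 3.2.** *Under Assumption 2.2 there is a function $\rho:\mathbb R\to(0,1]$, constant on cells, such that for all $m$ and all $\varepsilon\in(0,1]$,*

$$q(x)\le Cq(x_m)\rho^2(x)\ \text{ on }K_m,\qquad\int_{K_m}\rho^\varepsilon|b|\le C/\varepsilon.$$

*In particular, $\ell\le C\lambda_m\rho^2$ and $q\le C2^{-m\beta}\rho^2$ on $K_m$.*

*Proof.* For positive $x\in K_m$ put $B(x)=\int_{x_m}^x|b|$. On each cell let $\rho$ be the supremum of $e^{-B/\sigma_1^2}$. Assumption 2.2 gives $b^+(y)\le C/\langle y\rangle$ for $y\ge0$, so $\int_{x_m}^xb^+\le C$. Since

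$$\frac b{\sigma^2}\le\frac{2b^+}{\sigma_0^2}-\frac{|b|}{\sigma_1^2},$$

we obtain $q(x)\le Cq(x_m)e^{-2B(x)/\sigma_1^2}$, which gives the first bound.

The function $B$ varies by at most $H$ on a cell, so $\rho\le Ce^{-B/\sigma_1^2}$. The second bound follows from $\int e^{-\varepsilon B/\sigma_1^2}dB\le\sigma_1^2/\varepsilon$. The last statement follows from Proposition 3.1 and $\langle x_m\rangle=2^m$. □

For $n>0$ let $\tau_n=\inf\{s:L_s^0>n\}$. When $X$ is recurrent, $Y$ is a time-changed Brownian motion whose clock tends to infinity. The second Ray–Knight theorem ([12], Chap. XI, §2) then reads as follows.

**Theorem 3.3** (Ray–Knight). *If $X$ is recurrent, then $L_{\tau_n}^x=q(x)Z_{S(x)}$ for all $x$, where $(Z_y)_{y\ge0}$ and $(Z_{-y})_{y\ge0}$ are squared Bessel processes of dimension $0$ started at $n$.*

Each half of $Z$ is a martingale with bracket $4\int Z\,dy$. For integers $p\ge2$ and $y>0$, Itô's formula gives $\frac d{dy}\mathbb EZ_y^p=2p(p-1)\mathbb EZ_y^{p-1}$. Using also (2.3), we get

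$$\mathbb EZ_y=n,\quad\operatorname{Var}Z_y=4n|y|,\quad\mathbb EZ_y^p\le C_p(n^p+n|y|^{p-1}),\quad\mathbb E\tau_n=nM. \tag{3.2}$$

**Lemma 3.4.** *Suppose that Assumption 2.3 holds with $\beta>1$, and put*

$$U_n=1\vee\sup_x\frac{nq(x)}{L_{\tau_n}^x\vee\langle x\rangle}.$$

*For all $n>0$ and all integers $p\ge2$,*

$$\|U_n\|_{L^p}\le C_p,\qquad\|L_{\tau_n}^x\|_{L^p}\le C_p\Big(nq(x)+(nq(x))^{1/p}\langle x\rangle^{1-1/p}\Big).$$

*Proof.* The second bound follows from (3.2) and (2.1).

If $U_n>u\ge2$, there is an $x$ with $nq(x)>u\langle x\rangle$ and $Z_{S(x)}<n/2$. By (2.1), $|S(x)|\le An/u$. So one half of $Z$ leaves $(n/2,3n/2)$ by time $An/u$. Until it leaves this interval, its bracket grows at rate at most $6n$. The Bernstein inequality for continuous martingales therefore gives $\mathbb P(U_n>u)\le4e^{-u/(48A)}$. □

### 3.2. Auxiliary results

Write $V(g)=t\|g\|_t^2$. If $K$ is a union of shells, let $\mathcal F(K)$ be the set of candidates which use only those shells. The following is the usual oracle inequality for a description length penalty. We include its proof because we need it pathwise.

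**Proposition 3.5.** *For every union of shells $K$ there is a random variable $\xi_K\ge0$, with $\mathbb Ee^{\xi_K}\le11$, such that almost surely, for all $f\in\mathcal F(K)$,*

$$V\big((\hat b-b)\mathbf 1_K\big)\le3V(f-b\mathbf 1_K)+18\sigma_1^2\Lambda(f)+16\sigma_1^2\xi_K.$$

*Proof.* Put $V_f=V(f-b\mathbf 1_K)$ and $\nu_f=\int_0^t((f-b\mathbf 1_K)\sigma)(X_s)\,dW_s$. Define

$$e^{\xi_K}=1+\sum_\pm\sum_{f\in\mathcal F(K)}\exp\Big(\pm\frac{\nu_f}{2\sigma_1^2}-\frac{V_f}{8\sigma_1^2}-\Lambda(f)\Big).$$

The bracket of $\nu_f$ is at most $\sigma_1^2V_f$. The exponential supermartingale inequality and (2.2) thus give $\mathbb Ee^{\xi_K}\le11$. By construction,

$$2|\nu_f|\le\tfrac12V_f+4\sigma_1^2(\Lambda(f)+\xi_K).$$

Up to a term which does not depend on $f$, the criterion multiplied by $t$ equals $V_f-2\nu_f+5\sigma_1^2\Lambda(f)$. This quantity lies between

$$\tfrac12V_f+\sigma_1^2\Lambda(f)-4\sigma_1^2\xi_K\quad\text{and}\quad\tfrac32V_f+9\sigma_1^2\Lambda(f)+4\sigma_1^2\xi_K.$$

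By (2.2), $\Lambda$ has finite sublevel sets, so the minimum is attained. Since $\hat b\mathbf 1_K$ minimizes the criterion over $\mathcal F(K)$, comparing the two bounds proves the claim. □

**Lemma 3.6.** *Let $R=2^m$, $\lambda\ge1$ and $h=\lambda^{1/(2\alpha+1)}$.*

1. *There is $f\in\mathcal F(K_m)$ such that*
$$\lambda\int_{K_m}(f-b)^2+\Lambda(f)\le CRh.$$
2. *Let $\varrho:K_m\to[0,1]$ be constant on cells, with $\int_{K_m}\varrho|b|\le a$. There is $f\in\mathcal F(K_m)$ such that*
$$\lambda\int_{K_m}\varrho^2(f-b)^2+\Lambda(f)\le C_a\,h^{\alpha+1}\log(e+Rh^{-\alpha}).$$

The proof is in the Appendix. The second bound improves on the first once $R$ exceeds $h^\alpha$, which is the origin of the radius $R_{\mathcal P}$.

**Corollary 3.7.** *Suppose that Assumption 2.2 holds. Let $t\ge1$ and $\varepsilon\in(0,1]$. There are $f_m\in\mathcal F(K_m)$, equal to zero for large $m$, such that*

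$$\sum_{m\ge0}\Big[\lambda_m\int_{K_m}\rho^{2\varepsilon}(f_m-b)^2+\Lambda(f_m)\Big]\le C_\varepsilon D_{\mathcal P}(t).$$

*Proof.* For $2^m\le R_{\mathcal P}$ use Lemma 3.6.1 with $\lambda=\lambda_m\ge1$. These shells contribute at most $CD_{\mathcal P}(t)$.

For $2^m>R_{\mathcal P}$ and $\lambda_m\ge1$, use Lemma 3.6.2 with $\lambda=\lambda_m$ and $\varrho=\rho^\varepsilon$. Put $s=2^m/R_{\mathcal P}$ and $h_*=(tw(R_{\mathcal P}))^{1/(2\alpha+1)}=R_{\mathcal P}^{1/\alpha}$. By (2.4), $s^{-C}\le h_m/h_*\le s^{-1/(2\alpha+1)}$. Therefore

$$h_m^{\alpha+1}\log(e+2^mh_m^{-\alpha})\le Ch_*^{\alpha+1}s^{-1/2}(1+\log s).$$

The values of $s$ form a geometric sequence, and $h_*^{\alpha+1}=R_{\mathcal P}h_*\le2D_{\mathcal P}(t)$. So these shells contribute at most $C_\varepsilon D_{\mathcal P}(t)$.

For $\lambda_m<1$ take $f_m=0$. By Lemma 3.2 such a shell contributes at most $C_\varepsilon\lambda_m$, and these $\lambda_m$ sum to at most $2$ by (2.4). □

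## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.4

**Upper bound on $\mathcal P$.** Take $f=\sum_mf_m$ from Corollary 3.7, with $\varepsilon=1$. By (2.3) and Lemma 3.2,

$$\mathbb EV(f-b)\le C\sum_m\lambda_m\int_{K_m}\rho^2(f_m-b)^2.$$

Proposition 3.5 with $K=\mathbb R$ gives $\mathbb EV(\hat b-b)\le CD_{\mathcal P}(t)$.

**Upper bound on $\mathcal I$.** Take $f_m$ from Lemma 3.6.1 with $\lambda=\lambda_m\vee2^m$. Let $f$ be the sum of the $f_m$ over the shells visited by time $t$. This candidate is random, which Proposition 3.5 allows. Unvisited shells contribute nothing to $V(f-b)$. By Proposition 3.1,

$$\mathbb E\big[V(f-b)+\Lambda(f)\big]\le C\sum_m\Big[\lambda_m\int_{K_m}(f_m-b)^2+(1\wedge\lambda_m2^{-m})\Lambda(f_m)\Big].$$

For $2^m\le R_{\mathcal I}$ we have $\lambda_m\ge2^m$, and these terms sum to at most $CD_{\mathcal I}(t)$. For $2^m>R_{\mathcal I}$ the term is at most $C\lambda_m2^{m/(2\alpha+1)}$, and $\lambda_m\le R_{\mathcal I}^22^{-m}$ by (2.4). These terms sum to at most $CR_{\mathcal I}^{1+1/(2\alpha+1)}\le CD_{\mathcal I}(t)$.

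**Lower bounds.** We use Assouad's method (see [13], Chap. 2), adapted to a random loss. Both classes grow as $\beta$ decreases, and $D_{\mathcal C}$ is the same for all $\beta<1$. We may therefore suppose $\beta\ge0$. Take $\sigma\equiv\sigma_1$ and $\gamma=\beta\sigma_1^2/2$.

*Step 1: the hypotheses.* Fix a smooth odd function $b_0$ with $b_0(x)=-\gamma/x$ for $|x|\ge1$. Its function $q$ is of order $\langle x\rangle^{-\beta}$. Fix a smooth function $\varphi\not\equiv0$ with compact support in $(0,1)$, such that

$$\varphi\ge0\ \text{ if }\mathcal C=\mathcal P,\qquad\int\varphi=0\ \text{ if }\mathcal C=\mathcal I.$$

Let $\varepsilon,\eta\in(0,1]$. Until they are fixed, no constant depends on them. Let $\bar R$ be the largest power of two not exceeding $\eta R_{\mathcal C}$, so that $\bar R\ge1$ for large $t$.

If $\beta>1$, put $\mathcal M=\{m:2^m\le\bar R\}$ and $b_*=b_0$. If $\beta\le1$, put $\mathcal M=\{\log_2\bar R\}$ and confine the process by setting

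$$b_*(x)=b_0(x)-\operatorname{sgn}(x)\,g(|x|-2\bar R).$$

Here $g$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

For each $m\in\mathcal M$, cut $K_m\cap\mathbb R_+$ into intervals $J_i=[a_i,a_i+\delta_i)$ of length $\delta_i=1/\lceil h_m\rceil$. Note that $h_m\ge1$. Let $Q$ be the total number of intervals. Consecutive terms of $D_{\mathcal C}$ are comparable, and the last one dominates when $\beta\le1$. Hence

$$Q\ge\sum_{m\in\mathcal M}2^mh_m\ge c_\eta D_{\mathcal C}(t). \tag{4.1}$$

For $\omega\in\{0,1\}^Q$ define

$$\varphi_i(x)=\varepsilon\delta_i^\alpha\varphi\Big(\frac{x-a_i}{\delta_i}\Big),\qquad b_\omega=b_*-\sum_i\omega_i\varphi_i.$$

The supports are disjoint, so Assumption 2.1 holds when $H$ is large enough.

We claim that $|\int_0^x\sum_i\omega_i\varphi_i|\le C$ for all $x$. For $\mathcal I$ this follows from $\int\varphi=0$. For $\mathcal P$ the integral is at most $C\sum_{m\in\mathcal M}2^mh_m^{-\alpha}$, which is bounded because $h_m^\alpha\ge R_{\mathcal P}$ for $m\in\mathcal M$.

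Thus $q_\omega\asymp q_*$, with the obvious notation. The confining term multiplies $q$ by a nonincreasing function of $|x|$. So every $b_\omega$ satisfies Assumption 2.3, with $A$ depending only on $\alpha,\beta,\sigma_1$. When $\varphi\ge0$, it also satisfies (1.1). All the hypotheses therefore belong to $\mathcal C$.

*Step 2: the occupation of each interval.* Every $b_\omega$ is positive recurrent. Its mass $M_\omega$ is of order $1$ if $\beta>1$, and of order $\int_1^{2\bar R}y^{-\beta}dy$ if $\beta\le1$. Put $n=t/(8M_\omega)$. By (3.2) and Markov's inequality, $\mathbb P^\omega(\tau_n\le t)\ge7/8$.

For $m\in\mathcal M$ and $x\in K_m$ we have

$$nq_\omega(x)\asymp\lambda_m,\qquad\frac{|S_\omega(x)|}n\le C\frac{2^m}{\lambda_m}\le C\eta.$$

The second estimate uses (2.1), $2^m\le\eta R_{\mathcal I}$ and $\lambda_m\ge R_{\mathcal I}$. By Theorem 3.3,

$$\int_0^{\tau_n}\varphi_i^2(X_s)\,ds=\sigma_1^{-2}\int\varphi_i^2(x)\,q_\omega(x)\,Z_{S_\omega(x)}\,dx.$$

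If $J_i\subset K_m$, the mean of this variable is of order $\lambda_m\varepsilon^2\delta_i^{2\alpha+1}\asymp\varepsilon^2$. By (3.2) and Minkowski's inequality, its standard deviation is at most $C\sqrt\eta$ times its mean. Fix $\eta$ so small that, by Chebyshev's inequality, it exceeds half its mean with probability at least $7/8$. Then, for all $i$ and $\omega$,

$$\mathbb P^\omega\big(V(\varphi_i)\ge c_1\varepsilon^2\big)\ge3/4. \tag{4.2}$$

*Step 3: testing.* Let $\omega,\omega'$ differ only in coordinate $i$, and consider the laws of the path on $[0,t]$. By Girsanov's theorem and Proposition 3.1, their Kullback–Leibler divergence is

$$\mathbb E^\omega V(\varphi_i)/(2\sigma_1^2)\le C\varepsilon^2.$$

By Pinsker's inequality we can fix $\varepsilon$ so that their total variation distance is at most $1/4$. The measure $\mathbb P^\omega\wedge\mathbb P^{\omega'}$ then gives mass at least $1/2$ to the event in (4.2).

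For every estimator and every path,

$$V\big((\check b-b_\omega)\mathbf 1_{J_i}\big)+V\big((\check b-b_{\omega'})\mathbf 1_{J_i}\big)\ge\tfrac12V(\varphi_i). \tag{4.3}$$

Integrate against $\mathbb P^\omega\wedge\mathbb P^{\omega'}$, average over $\omega$ and sum over $i$. This gives

$$2^{-Q}\sum_\omega\mathbb E^\omega V(\check b-b_\omega)\ge c_1\varepsilon^2Q/8.$$

Together with (4.1), this proves the theorem. □

### 4.2. Proof of Theorem 2.5

Put $\kappa=0$ for $\mathcal P$ and $\kappa=1$ for $\mathcal I$, so that $\Delta_{\mathcal C}(t)=D_{\mathcal C}(t)/t+t^{-(\beta-\kappa)/(\beta+1)}$. For $\mathcal P$ take $\rho$ from Lemma 3.2, and for $\mathcal I$ take $\rho\equiv1$. In both cases,

$$q\le C2^{-m\beta}\rho^2\ \text{ on }K_m,\qquad\int_{K_m}\rho^\varepsilon b^2\le C_\varepsilon2^{m\kappa}. \tag{4.4}$$

**Upper bound.** A long excursion can make $L_t^0$ much smaller than $t$, so we split according to its size. Put $\Omega_1=\{t<\tau_2\}$ and $\Omega_n=\{\tau_n\le t<\tau_{2n}\}$ for $n=2,4,8,\dots$ Take $U_n$ from Lemma 3.4 for $n\ge2$, and set $U_1=A$. On $\Omega_n$, for all $x$,

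$$nq(x)\le U_n\big(L_t^x\vee\langle x\rangle\big),\qquad L_t^x\le L_{\tau_{2n}}^x. \tag{4.5}$$

Fix $n$ and put $R=n^{1/(\beta+1)}$. We have $\|\tilde b-b\|_\mu^2\le C(I_1+I_2)$, where

$$I_1=\int_{\{L_t^x<\langle x\rangle\}}b^2q,\qquad I_2=\int_{\{L_t^x\ge\langle x\rangle\}}(\hat b-b)^2q.$$

We bound both terms on $\Omega_n$.

On the domain of $I_1$, (4.5) gives

$$q(x)\le CU_n\min\big(\langle x\rangle/n,\langle x\rangle^{-\beta}\big)\le CU_nR^{-\beta}.$$

For $\mathcal I$, integrating the first bound gives $I_1\le CU_nR^{1-\beta}$. For $\mathcal P$, the function $q$ is monotone on each component of $\{|x|\ge M_0\}$, and $|b|q\le\sigma_1^2|q'|/2$. Hence $\int_{\{q\le\zeta\}}b^2q\le C\zeta$ for every $\zeta>0$, and the second bound applies. In both cases,

$$I_1\le CU_nR^{\kappa-\beta}. \tag{4.6}$$

On the domain of $I_2$ we have both $q(x)\le U_nL_t^x/n$ and $q(x)\le A\langle x\rangle^{-\beta-1}L_t^x$. Apply Proposition 3.5 to each shell separately. For any choice of $f_m\in\mathcal F(K_m)$, we obtain

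$$I_2\le CU_n\sum_m(2^m\vee R)^{-\beta-1}G_m, \tag{4.7}$$

where

$$G_m=\int_{K_m}(f_m-b)^2(x)\,L_{\tau_{2n}}^x\,dx+\Lambda(f_m)+\xi_{K_m}.$$

Fix an integer $p\ge3$ and write $\lambda_m'=n2^{-m\beta}$. By Lemma 3.4 and (4.4),

$$\|L_{\tau_{2n}}^x\|_{L^p}\le C_p(\lambda_m'\vee2^m)\,\rho^{2/p}(x),\qquad x\in K_m.$$

For $2^m\le R$ we have $\lambda'_m\ge2^m$. In the case of $\mathcal P$, choose these $f_m$ by Corollary 3.7, with $n$ in place of $t$ and $\varepsilon=1/p$. In the case of $\mathcal I$, choose them by Lemma 3.6.1 with $\lambda=\lambda'_m$. Minkowski's inequality gives

$$\sum_{2^m\le R}\|G_m\|_{L^p}\le C_p\big(D_{\mathcal C}(n)+1+\log R\big)\le C_pD_{\mathcal C}(n),$$

because $D_{\mathcal C}(n)\ge n^{1/(2\alpha+1)}$.

For $2^m>R$ take $f_m=0$. Then $\|G_m\|_{L^p}\le C_p2^{m(1+\kappa)}$ by (4.4). Since $\beta>\kappa$,

$$\sum_{2^m>R}2^{-m(\beta+1)}\|G_m\|_{L^p}\le C_pR^{\kappa-\beta}.$$

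Insert these bounds in (4.6) and (4.7), and recall that $R^{\beta+1}=n$. On $\Omega_n$ the loss is at most $U_n$ times a variable whose $L^p$-norm is at most $C_p\Delta_{\mathcal C}(n)$. Moreover $\mathbb P(\Omega_n)\le\mathbb P(\tau_{2n}>t)\le Cn/t$ by (3.2). Hölder's inequality and Lemma 3.4 yield

$$\mathbb E\|\tilde b-b\|_\mu^2\le C_p\sum_{n=1,2,4,\dots}\Delta_{\mathcal C}(n)\,(1\wedge n/t)^{1-2/p}.$$

The function $\Delta_{\mathcal C}(n)$ is of order $n^{-a}$ or $n^{-a}\log(en)$, for some $a\in(0,1)$. Choose $p$ with $1-2/p>a$. The sum is then at most $C\Delta_{\mathcal C}(t)$.

**Lower bound.** Use the hypotheses $b_\omega$ of Section 4.1. On $K_m$ their invariant densities are at least $c2^{-m\beta}=c\lambda_m/t$. Inequality (4.3) remains true when $V(g)$ is replaced by $\lambda_m\int g^2$, and $\lambda_m\int\varphi_i^2\asymp\varepsilon^2$. Step 3 therefore gives the lower bound $cD_{\mathcal C}(t)/t$.

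For the other term, let $m$ be the smallest integer with $2^m\ge C_1t^{1/(\beta+1)}$. If $C_1$ is large, Proposition 3.1 shows that under $b_0$ the shell $K_m$ is unvisited with probability at least $1/2$.

Define $b_1$ by subtracting from $b_0$ translates of $\varphi$ placed in cells of $K_m\cap\mathbb R_+$. For $\mathcal P$ use one cell, and for $\mathcal I$ use all $2^m$ cells. As in Step 1, both drifts belong to $\mathcal C$, and both invariant densities are of order $\langle x\rangle^{-\beta}$. The two laws coincide on the event that $K_m$ is unvisited. The sum of the two risks of any estimator is thus at least

$$c\,2^{-m\beta}\int(b_1-b_0)^2\ge c\,2^{-m(\beta-\kappa)}\ge c\,t^{-(\beta-\kappa)/(\beta+1)}.\qquad\square$$

### 4.3. Proof of Theorem 2.6

**Upper bound.** Let $t\ge2$. If $T_0\le t/2$, compute $\tilde b$ from the path on $[T_0,T_0+t/2]$. Otherwise estimate $b$ by zero. By the strong Markov property and Theorem 2.5, the risk is at most

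$$C\Delta_{\mathcal C}(t)+H^2\,\mathbb P_\mu(T_0>t/2).$$

For $x>0$, the classical formula for the mean hitting time and Assumption 2.3 give

$$\mathbb E_xT_0=2\int_0^x\int_y^\infty\frac{q(z)}{q(y)\sigma^2(z)}\,dz\,dy\le C\langle x\rangle^2.$$

The same bound holds for $x<0$. Hence

$$\mathbb P_\mu(T_0>t/2)\le C\int\Big(1\wedge\frac{\langle x\rangle^2}t\Big)\langle x\rangle^{-\beta}dx\le C\Big(t^{-(\beta-1)/2}+\frac{\log t}t\Big).$$

The last term is at most $C\Delta_{\mathcal C}(t)$.

**Lower bound.** All drifts used for the lower bound of Theorem 2.5 agree on $(-\infty,0]$, and their invariant densities are at least $c$ on $[-1,0]$. Their stationary risks are therefore at least $c$ times the risks for an initial point uniform on $[-1,0]$.

From such a point, the path up to $T_0$ has the same law under all these drifts. Given that path, an estimator is a function of a trajectory from $0$ of duration at most $t$. The lower bounds of Section 4.2 concern averages over finite families, so they apply conditionally and can be integrated. This gives the bound $c\Delta_{\mathcal C}(t)$.

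Finally, compare $b_0$ with $b_0-\varphi$. Both belong to $\mathcal C$, they agree on $[1,\infty)$, and both invariant densities are of order $\langle x\rangle^{-\beta}$.

Start from $x\ge C_2\sqrt t$, with $C_2$ large. While the process stays above $x/2$, the drift moves it by at most $2\gamma t/x\le x/4$ in time $t$. Also, $\sigma_1\sup_{s\le t}|W_s|<x/4$ with probability at least $1/2$. So with probability at least $1/2$ the path stays above $x/2\ge1$, and on this event the two laws from $x$ coincide.

The minimum of the two stationary laws thus has total mass at least

$$c\int_{C_2\sqrt t}^\infty x^{-\beta}dx\ge c\,t^{-(\beta-1)/2}.$$

For every path, the two losses sum to at least $c\int\varphi^2$. This gives the remaining term. □

## A. Appendix

We prove both parts of Lemma 3.6 together. In part 1 put $\varrho\equiv1$ and $N=Rh$. In part 2 put $N=h^{\alpha+1}$, and let the constants depend on $a$. In each case the required bound is of order $\Phi(N,Rh)$.

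Let $\theta_\psi=\int b\psi$, and let $\varrho_\psi$ be the value of $\varrho$ on the cell which carries $\psi$. Put

$$v_j=2^j/h,\qquad y_\psi=\sqrt\lambda\,\varrho_\psi|\theta_\psi|,\qquad n_j=\sum_{\psi\in\Psi_{m,j}}(1\wedge y_\psi^2).$$

For $\psi\in\Psi_{m,j}$ we have $|\theta_\psi|\le C2^{-j(\alpha+1/2)}$. This follows from $|b|\le H$ when $j=0$, and from Taylor's formula and the vanishing moments when $j\ge1$. Since $\sqrt\lambda=h^{\alpha+1/2}$,

$$y_\psi\le\sqrt\lambda\,|\theta_\psi|\le Cv_j^{-\alpha-1/2}. \tag{A.1}$$

We claim that

$$n_j\le CN\min\big(v_j^{1/2},v_j^{-\alpha}\big). \tag{A.2}$$

In part 1, $d_{m,j}\le CNv_j$. So (A.1) gives $n_j\le CN\min(v_j,v_j^{-2\alpha})$, which implies (A.2). In part 2, the bounds on the size and overlap of the basis functions give

$$\sum_{\psi\in\Psi_{m,j}}y_\psi\le C\sqrt\lambda\,2^{j/2}\int_{K_m}\varrho|b|\le CNv_j^{1/2}.$$

Then (A.2) follows from (A.1) and the inequality $1\wedge y^2\le y(1\wedge y)$.

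Let $u=\lceil\log_2\sqrt\lambda\rceil$. If $y_\psi\ge1$, let $z_\psi$ be an integer nearest to $2^u\theta_\psi$. Otherwise put $z_\psi=0$. By (A.1), only levels with $v_j\le C$ carry nonzero coefficients. Let $f$ be the candidate formed by the nonzero levels, with $u_{m,j}=u$.

Parseval's identity on each cell and (A.2) give

$$\lambda\int_{K_m}\varrho^2(f-b)^2=\sum_\psi\lambda\varrho_\psi^2(2^{-u}z_\psi-\theta_\psi)^2\le\sum_{j\ge0}n_j\le CN.$$

It remains to bound $\Lambda(f)$. A level used by $f$ has at most $n_j$ nonzero entries. By (A.1), each has at most $C(1+|\log v_j|)$ digits. Since $v_j\le C$ on such a level,

$$N(z^{m,j})\le CNv_j^{1/4},\qquad d_{m,j}\le CRhv_j\le CRhv_j^{1/4}.$$

The monotonicity and homogeneity of $\Phi$ then give

$$\sum_j\Phi\big(N(z^{m,j}),d_{m,j}\big)\le C\,\Phi(N,Rh)\sum_{j:\,v_j\le C}v_j^{1/4}\le C\,\Phi(N,Rh).$$

Finally, at most $C(1+\log h)$ levels are used. The terms $m+j+u$ therefore contribute at most

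$$C(1+\log h)(1+\log R+\log h).$$

This is at most $CRh$. Since $\log R\le\log(e+Rh^{-\alpha})+\alpha\log h$, it is also at most $Ch^{\alpha+1}\log(e+Rh^{-\alpha})$. Both parts follow. □
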